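# COOPERATIVE STOCHASTIC APPROXIMATION WITH UNEQUAL CONSTANT STEP SIZES: THE CRITICAL EXPONENT IS TWO

Claude

*Autonomous unpublished manuscript*

We study stochastic approximation algorithms on a box in which each coordinate has its own constant step size. The noise is a bounded nondegenerate martingale difference, and the average is cooperative with a fixed strongly connected interaction graph. Let the extreme step sizes be $1/n$ and $1/n^\beta$, with $n\to\infty$. If $\beta<2$, limits of invariant measures are supported by equilibria, and by the closure of the stable equilibria when the average is $C^3$. For every $\beta>2$, any attractor of any smooth flow can be made to carry all these limits, using a $C^1$ average and a noise that depends discontinuously on the state. The same exponent governs learning in coordination games: for every $\beta>2$ there is an irreducible game with analytic responses in which three groups of sizes $n,n,n^\beta$ concentrate on an unstable equilibrium.

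## 0. Introduction.

A *stochastic approximation algorithm with unequal constant step sizes* is a process in $\mathbf R^m$ of the form

$$X^i_{k+1}-X^i_k=\varepsilon_i\big(F_i(X_k)+U^i_{k+1}\big),\qquad i=1,\dots,m,\tag{1}$$

where $F$ is a vector field and $\{U_k\}$ is a noise. We write

$$n=1/\max_i\varepsilon_i,\qquad M=1/\min_i\varepsilon_i .$$

Benaïm and Hirsch (1999) proved that, for a cooperative irreducible $F$ and a single small step size, the invariant measures concentrate on stable equilibria, whatever periodic or chaotic orbits $F$ may have. Their application is a learning process for $m$ groups of players. It has the form (1), with $1/\varepsilon_i$ the size of group $i$, and it reduces to a single step size because the groups grow in fixed proportions.

How unequal may the groups be? Multiplying the components of $F$ by positive constants preserves cooperativity, irreducibility and the equilibria. One might therefore expect $n\to\infty$ to suffice. We show that it does not, and we find the exponent at which the conclusion breaks down. Our setting is a box, with a fixed interaction graph and bounded nondegenerate martingale noise.

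1. If $M\log n=o(n^2)$, limit measures are supported by equilibria that are not linearly unstable. If $F$ is $C^3$, they are supported by the closure of the stable equilibria (Theorem 1.3).
2. If $M=n^\beta$ with $\beta>2$, they can be supported by any prescribed attractor of a smooth flow, such as a cycle or a chaotic set. The example has a $C^1$ average and a noise that is discontinuous in the state (Theorem 1.4).
3. If $M/n^2\to\infty$, however slowly, and $\log M=o(n)$, the learning process itself can select an unstable equilibrium, with three groups and $C^\infty$ responses (Theorem 6.1).

The range between $n^2/\log n$ and $n^2$ is not decided here.

Later work on cooperative algorithms treats decreasing steps [Benaïm (2000), Benaïm and Faure (2012)] and diffusions [Jiang, Sheng and Wang (2025)], on one time scale. Algorithms with two time scales were analyzed by Borkar (1997). Their bias near a stable equilibrium under constant steps is studied by Lamouri, Baudry and Gast (2026) and by Madhusudanarao and Singh (2026). Wang and Sontag (2008) prove generic convergence for deterministic singular perturbations of monotone systems. These multiscale results rely on a stable fast equilibrium. Theorem 1.3 allows any number of time scales and assumes no stability of the fast subsystems.

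Its proof keeps the strategy of Benaïm and Hirsch: trapping regions are entered more easily than they are left. The new tool is a Harnack inequality that is uniform in the time scales (Lemma 3.1). It replaces the contraction of Birkhoff (1957) and the exponential separation of Poláčik and Tereščák (1993), and is applied along an ordered family of solutions, in the spirit of Hirsch (1985).

The examples use a drift induced by noise, a familiar effect [see Katzenberger (1991)], and the first also uses the embedding of Smale (1976). Fluctuations of the fast coordinates create a small well for the slow ones. Beyond the threshold, leaving this well is harder than flipping a multistable fast subsystem, and such flips remove the process from the true sinks.

Section 1 contains the hypotheses and the general results. Sections 2 and 3 give probabilistic and deterministic estimates. Theorems 1.3 and 1.4 are proved in Sections 4 and 5, and games are treated in Section 6.

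TERMINOLOGY. We write $|x|$ for the maximum norm, $\mathbf 1=(1,\dots,1)$, and $e_m$ for the last basis vector. Vector inequalities are coordinatewise, and $\gg$ means strict inequality in every coordinate. Positive constants $c,C$ do not depend on the step sizes, and estimates are meant for large $n$. The one-step increment of $Z$ is $\Delta Z$, and $\mathbf E\Delta Z$ is its conditional mean. An *attractor* is a nonempty compact invariant set that uniformly attracts one of its neighborhoods.

Two standard facts are used freely [see Smith (1995)].

- For a cooperative Lipschitz field, a supersolution that starts above a subsolution stays above it.
- For an irreducible matrix with nonnegative off-diagonal entries, the largest real part $\chi$ of an eigenvalue is a simple eigenvalue with positive left and right eigenvectors. No other eigenvalue has a positive eigenvector, and proper principal submatrices have smaller $\chi$.

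## 1. Hypotheses and main results.

Let $Q\subset\mathbf R^m$ be a product of nondegenerate compact intervals.

HYPOTHESIS 1.1. *The field $F$ is $C^1$ on $Q$, and $\partial_jF_i\ge0$ for $i\ne j$. There is a strongly connected directed graph $\Gamma$ on $\{1,\dots,m\}$ such that $\partial_jF_i>0$ in the interior of $Q$ for each edge $j\to i$. Moreover, $F_i>0$ on the lower $i$th face of $Q$ and $F_i<0$ on the upper one.*

HYPOTHESIS 1.2. *Recursion (1) defines a Markov chain on a Borel subset of $Q$. The $U_k$ are bounded martingale differences whose conditional covariance matrices have eigenvalues bounded away from zero. These bounds do not depend on the step sizes.*

Consider a sequence of step size vectors with $n\to\infty$, and an invariant probability $\pi$ for each. A weak\* limit point of these probabilities is called a *limit measure*. For an equilibrium $p$, put $\chi(p)=\chi(DF(p))$. Let $\mathscr E_0$ be the compact set of equilibria with $\chi(p)\le0$, and let $\mathscr E_{\rm stab}$ be the set of Lyapunov stable equilibria of $F$.

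THEOREM 1.3. *Assume Hypotheses 1.1 and 1.2, and*

$$M\log n=o(n^2).\tag{2}$$

*Then every limit measure is supported by $\mathscr E_0$. If $F$ is $C^3$, it is supported by the closure of $\mathscr E_{\rm stab}$.*

For proportional steps, Benaïm and Hirsch obtain stability without the closure and for $C^1$ fields. The content of Theorem 1.3 is the range (2), whose exponent cannot be raised.

THEOREM 1.4. *Let $\beta>2$, and let $G$ be a $C^\infty$ vector field on $\mathbf R^{d-1}$ with an attractor $A$. There are a field $F$ and a noise on a box in $\mathbf R^{d+3}$, independent of the step sizes and satisfying Hypotheses 1.1 and 1.2, with the following properties.*

(i) *An affine embedding $\iota$ carries $G$ to $F$ near $A$.*

(ii) *If the first $d$ step sizes are $n^{-\beta}$ and the last three are $1/n$, then invariant probabilities exist and every limit measure is supported by $\iota(A)$.*

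*If $\beta>3$, then $F$ can be taken $C^\infty$.*

If $A$ contains no equilibrium, neither does the support of any limit measure. With the same field and noise and an exponent in $[1,2)$, the support consists of equilibria.

## 2. Consequences of the hypotheses.

In Sections 2–4 we pass to a subsequence and relabel so that $\varepsilon_m=1/M$. Step $k$ corresponds to time $k/M$. Put $\lambda_i=M\varepsilon_i$ and $\Lambda=\operatorname{diag}(\lambda_i)$, so that $\lambda_i\ge\lambda_m=1$.

Extend $F$ to $\mathbf R^m$ by composing it with the projection onto $Q$. A *$\delta$-solution* is an absolutely continuous path satisfying $\dot y=\Lambda(F(y)+g)$ with $|g(t)|\le\delta$.

LEMMA 2.1. *For every $\delta>0$ there is $c>0$ with the following property. From any initial state, with probability at least $1-2mTe^{-cn}$, there is a $\delta$-solution with $y(0)=X_0$ and $|X_k-y(k/M)|\le\delta$ for $k\le T$.*

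PROOF. Set

$$R^i_k=\sum_{j=1}^k\varepsilon_i(1-\varepsilon_i)^{k-j}U^i_j.\tag{3}$$

The squared weights sum to at most $\varepsilon_i$. Azuma's inequality gives $\mathbf P(|R_k^i|\ge\eta)\le2e^{-c\eta^2/\varepsilon_i}$. The process $Y=X-R$ satisfies $\Delta Y^i=\varepsilon_i(F_i(X_k)+R^i_k)$. While $|R|\le\eta$, its linear interpolation is therefore a $C(\eta+1/n)$-solution. □

LEMMA 2.2. *Let $\delta>0$ and $T\le n^3$, and let $y$ be an $n^{-1/2}$-solution starting at $X_0$. Then*

$$\mathbf P\big(|X_T-y(T/M)|\le\delta\big)\ge e^{-C(1+T/n)}.$$

PROOF. We bound the relative entropy of a controlled process, as in Dupuis and Ellis (1997). We may assume that $\delta$ is small. Put $y_k=y(k/M)$ and $D_k=X_k-y_k$, and let $\tau$ be the first $k$ with $|D_k|>\delta$. Define

$$u_k^i=(y^i_{k+1}-y^i_k)/\varepsilon_i-F_i(X_k)-D_k^i\quad(k<\tau),\qquad u_k=0\quad(k\ge\tau).$$

Then $|u_k|\le C(|D_k|+n^{-1/2})$. Let $\Sigma_k$ be the conditional covariance of $U_{k+1}$, and let $\tilde{\mathbf P}$ have the positive density $\prod_{k<T}(1+\langle\Sigma_k^{-1}u_k,U_{k+1}\rangle)$.

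Under $\tilde{\mathbf P}$, the conditional mean of $U_{k+1}$ is $u_k$. For $k<\tau$,

$$D^i_{k+1}=(1-\varepsilon_i)D^i_k+\varepsilon_i(U^i_{k+1}-u^i_k).$$

Thus $D$ agrees up to $\tau$ with a sum of the form (3). It follows that $\tilde{\mathbf P}(\tau>T)\ge1/2$ and $\tilde{\mathbf E}|u_k|^2\le C/n$.

The relative entropy of $\tilde{\mathbf P}$ is at most $\sum_k\tilde{\mathbf E}\langle\Sigma_k^{-1}u_k,u_k\rangle\le CT/n$. For any event $E$ it is at least $-\tilde{\mathbf P}(E)\log\mathbf P(E)-\log2$. Take $E=\{\tau>T\}$. □

Call an interior point $a$ a *gate* if $F(a)\gg0$ or $F(a)\ll0$. Put $G_a=\{x\ge a\}$ in the first case and $G_a=\{x\le a\}$ in the second. The chain *crosses* $a$ when it enters or leaves $G_a$.

LEMMA 2.3. *Under (2), a stationary chain crosses a given gate at a given step with probability at most $e^{-cn}$.*

PROOF. Suppose $F(a)\gg0$; the other case is symmetric. For small $\eta$, an $\eta$-solution starting in $G_a$ stays above $a+\eta\min(t,1)\mathbf 1$. By Lemma 2.1,

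$$\mathbf P(X_0\in G_a,\ X_k\notin G_a)\le e^{-cn}\qquad\text{for }k=\lceil M\rceil,\ \lceil M\rceil+1.$$

By stationarity, $\{X_0\notin G_a,\ X_k\in G_a\}$ has the same probability. Now compare each of $X_0$ and $X_1$ with $X_{\lceil M\rceil+1}$. □

The examples use the following standard bound.

LEMMA 2.4. *Suppose $|\Delta Z|\le C_0$ and $\mathbf E\Delta Z\le-h<0$ before a stopping time. The probability that $Z$ rises by $b$ above its initial value by that time is at most $e^{-hb/C_0^2}$.*

PROOF. Since $e^t\le1+t+t^2$ for $|t|\le1$, the stopped process $e^{hZ/C_0^2}$ is a supermartingale. □

## 3. Cooperative systems with several time scales.

All constants in this section are uniform over diagonal matrices $\Lambda$ with $\lambda_i\ge\lambda_m=1$.

LEMMA 3.1. *Let $A(t)$, $0\le t\le3$, be continuous, with entries bounded by $L$, nonnegative off the diagonal, and with $A_{ij}\ge1/L$ for every edge $j\to i$ of $\Gamma$. Let $v,w,z$ solve $\dot u=\Lambda A(t)u$, where $v(0)=e_m$, $w\ge0$ and $w_m(0)>0$. Then:*

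(i) $w_m(3)\ge c\int_1^2|w|\,dt$.

(ii) $|z_i(3)|\le Cv_i(3)\sup_{[1,2]}|\Lambda^{-1}z|$ *for every $i$.*

(iii) *If $\alpha w\le z\le\beta w$ at time $0$, the same holds at time $3$ for a subinterval of $[\alpha,\beta]$ of length $\big(1-c\,w_m(0)/w_m(3)\big)(\beta-\alpha)$.*

PROOF. For an edge $j\to i$ we have $\dot w_i\ge\lambda_i(w_j/L-Lw_i)$. Variation of constants and Fubini's theorem give

$$\int_1^{b+1/m}w_i\,dt\ \ge\ L^{-2}(1-e^{-L/m})\int_1^bw_j\,dt.$$

Following a path from any $j$ to $m$, we get $\int_1^3w_m\ge c\int_1^2w_j$. Since $\lambda_m=1$, we also have $w_m(3)\ge e^{-2L}w_m(t)$ on $[1,3]$. This proves (i).

Fix $i$, and let $\ell\ge0$ solve $-\dot\ell=\Lambda A^T\ell$ with $\ell(3)=\lambda_ie_i$. Every solution $u$ satisfies

$$u_i(3)=\sum_j\ell_j(t)u_j(t)/\lambda_j,\qquad0\le t\le3.\tag{4}$$

In particular, $v_i(3)=\ell_m(0)$. The argument for (i), with time and edges reversed, gives $v_i(3)\ge c\int_1^2|\ell|$. Integrating (4) over $[1,2]$ with $u=z$ proves (ii).

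With $u=w$, identity (4) gives $w_i(3)\le m|\ell(t)||w(t)|$. Take square roots, integrate over $[1,2]$ and apply the Cauchy–Schwarz inequality. The result is

$$w_i(3)\le m\int_1^2|\ell|\int_1^2|w|\le C\,v_i(3)\,w_m(3).$$

Hence $w(3)\ge w_m(0)v(3)\ge\theta w(3)$, where $\theta=w_m(0)/(Cw_m(3))$.

Put $\zeta=z_m(0)/w_m(0)$. At time $0$ we have $z-\alpha w\ge(\zeta-\alpha)w_m(0)e_m$. So at time $3$ we have $z-\alpha w\ge\theta(\zeta-\alpha)w$. Likewise $\beta w-z\ge\theta(\beta-\zeta)w$, and (iii) follows. □

PROPOSITION 3.2. *For every $\delta>0$ there is $C$ such that, from each $x\in Q$, some $n^{-1/2}$-solution comes within $\delta$ of $\mathscr E_0$ before time $C\log n$.*

PROOF. For $0\le\theta\le n^{-1/2}$, solve $\dot y=\Lambda F(y)+\theta e_m$ with $y(0)=x$. By the boundary condition, $y$ stays in $Q$ and lies in a fixed compact subset of the interior for $t\ge1$. From then on, Lemma 3.1 applies to $DF(y(t))$.

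Let $J(t,s)$ be the $(m,m)$ entry of the linearized propagator, so that $\partial_\theta y_m(t)=\int_0^tJ(t,s)\,ds$. Let $K=O(\log n)$ be an integer, specified below. Since $\int\partial_\theta y_m(k)\,d\theta\le C$, some $\theta$ satisfies $\sum_{k\le K}\partial_\theta y_m(k)\le CK\sqrt n$. Fix this $\theta$. For $s\in[j-1,j]$ we have $J(k,s)\ge cJ(k,j)$, and therefore

$$J(k,j)\le n\qquad\text{for integers }1\le j\le k\le K.\tag{5}$$

Let $w$ be the linearized solution with $w(1)=e_m$. The velocity $z=\dot y$ is also a linearized solution, and Lemma 3.1(ii) gives $-Cw\le z\le Cw$ at time $4$. Put $t_j=4+3j$ and $N=\lceil C_1\log n\rceil$, with $C_1\ge1$. By (5) and the arithmetic–geometric mean inequality,

$$\sum_{j<N}\frac{w_m(t_j)}{w_m(t_{j+1})}\ge N(c/n)^{1/N}\ge N/3.$$

For $C_1$ large, Lemma 3.1(iii) now gives $\alpha w\le z\le\beta w$ after time $t_N$, with $\beta-\alpha\le n^{-2}$.

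If $\alpha\ge0$ or $\beta\le0$, then $y$ is monotone after $t_N$. Otherwise $|z|\le n^{-2}|w|$, while $\int_{t_N}^{K-1}|w|\le CKn$ by (5) and Lemma 3.1(i). In both cases

$$\int_{t_N}^{K-1}|\dot y|\,dt\le C_2,$$

where $C_2$ depends only on $Q$.

By compactness there are $\chi_0>0$ and $0<\delta'<\delta/2$ with the following property. If $p$ is an equilibrium at distance at least $\delta/2$ from $\mathscr E_0$, and $\ell$ is its normalized positive left eigenvector, then $\ell DF(x')\ge\chi_0\ell$ for $|x'-p|\le\delta'$.

Choose $K$ so that $[t_N,K-1]$ consists of $q$ intervals of length $b=\lceil C_3\log n\rceil$. On one of them, say $[j,j+b]$, we have $\int|\dot y|\le C_2/q$. Also $|F(y)|\le|\dot y|+n^{-1/2}$. So for $q$ a large constant, $y$ stays within $\delta'$ of an equilibrium $p$ on this interval.

Suppose that $p$ is at distance at least $\delta/2$ from $\mathscr E_0$. The linearized solution with $u(j)=e_m$ then satisfies

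$$\frac d{dt}\sum_i\ell_iu_i/\lambda_i\ge\chi_0\sum_i\ell_iu_i\ge\chi_0\sum_i\ell_iu_i/\lambda_i.$$

Lemma 3.1(i) gives $J(j+b,j)\ge ce^{\chi_0b}$, which contradicts (5) for large $C_3$. □

*The curve through a neutral equilibrium.* Let $\chi(p)=0$. The first $m-1$ rows and columns of $DF(p)$ form an invertible matrix. Hence the equations $F_1=\dots=F_{m-1}=0$ define a curve $\gamma$ near $p$, with

$$\gamma_m(s)=s,\qquad\gamma'\gg0,\qquad F(\gamma(s))=\phi(s)e_m,\qquad\phi(p_m)=\phi'(p_m)=0.\tag{6}$$

On an interval where $\phi=0$ we have $DF\gamma'=0$. Thus $\chi=0$ there and at the endpoints, and $\gamma$ continues beyond them. Let $[s_-,s_+]$ be the maximal such interval containing $p_m$, and put $J_p=\gamma([s_-,s_+])\subset\mathscr E_0$.

If $J_p\ne\{p\}$, its relative interior points have arbitrarily small invariant order intervals as neighborhoods. In that case $J_p\subset\overline{\mathscr E_{\rm stab}}$.

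PROPOSITION 3.3. *Let $\chi(p)=0$ and $\eta>0$. There are $\delta>0$ and gates $a_\pm$, with $a_-\ll p-\delta\mathbf 1$ and $p+\delta\mathbf 1\ll a_+$, such that the following holds. A $\delta$-solution starting within $\delta$ of $p$ stays within $\eta$ of $J_p$ until $y\ge a_++2\delta\mathbf 1$ or $y\le a_--2\delta\mathbf 1$.*

PROOF. Let $A=DF$ and $r=\gamma'$ at a point of $J_p$. The matrices $e^{t\Lambda A}$ are nonnegative and fix $r$, so they are uniformly bounded. Lemma 3.1(iii), with $w=r$, gives a fixed time $K$ such that every $d$ satisfies

$$|e^{K\Lambda A}d-\sigma r|\le|d|/4\quad\text{for some }|\sigma|\le C|d|.$$

Choose $b$ with $b_m=0$ and $(Ab)_i=-1$ for $i<m$. Then $\Lambda\mathbf 1=-\Lambda Ab+c'e_m$ with $c'$ bounded, and hence

$$\Big|\int_0^te^{s\Lambda A}\Lambda\mathbf 1\,ds\Big|\le C(1+t).$$

These bounds are uniform along $J_p$.

For small $\rho$, let $\nu=\nu(\rho)>0$ bound the oscillations of $DF$, $\gamma'$ and $\phi'$ over distances $C\rho$, with $\nu\to0$ as $\rho\to0$. Put $\omega=\rho\sqrt\nu$ and $I=[s_--2\rho,s_++2\rho]$, and take $\delta\le\nu\rho$. On $I$ we have $|\phi|\le C\nu\rho$.

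Suppose $|y(t_0)-\gamma(s)|\le\omega$ with $s\in I$. Take $A$ at the nearest parameter in $[s_-,s_+]$. As long as $d=y-\gamma(s)$ satisfies $|d|\le\rho$, we have $\dot d=\Lambda(Ad+O(\nu\rho))$. Since $\nu\rho=o(\omega)$ and $\omega=o(\rho)$, the linear bounds give $|d|\le C\omega$ on $[t_0,t_0+K]$. They also give

$$|y(t_0+K)-\gamma(s+\sigma)|\le\omega/4+o(\omega)\le\omega,\qquad|\sigma|\le C\omega.$$

By induction, $y$ stays within $C\rho$ of $J_p$ until it is within $\omega$ of a point $\gamma(s)$ with $s\notin I$.

By maximality, $\phi$ is nonzero at some point of $(s_+,s_++\rho)$. Perturb the corresponding point of $\gamma$ slightly, so that $F_1,\dots,F_{m-1}$ take the sign of $\phi$. This gives a gate with $p\ll a_+\ll\gamma(s_++\rho)$. Construct $a_-$ in the same way. Since $\gamma'\gg0$ and $\omega=o(\rho)$, the statement follows on taking first $\rho$ and then $\delta$ small. □

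## 4. Proof of Theorem 1.3.

It remains to estimate the time spent near a neutral unstable equilibrium.

LEMMA 4.1. *Let $F$ be $C^3$ and $p\in\mathscr E_0\setminus\overline{\mathscr E_{\rm stab}}$. There is a neighborhood $W$ of $p$ whose expected exit time is at most $n^2e^{CM/n}$ steps, from any initial state.*

PROOF. Necessarily $\chi(p)=0$. Use (6), and translate so that $p_m=0$.

Near $0$ there is no pair $s<s'$ with $\phi(s)>0>\phi(s')$. Indeed, a maximum point $t$ of a primitive of $\phi$ on $[s,s']$ is approached from the left by points where $\phi\ge0$, and from the right by points where $\phi\le0$. The corresponding order intervals would make $\gamma(t)$ a stable equilibrium. Consequently, near $0$, either $\phi\ge0$, or $\phi\le0$, or $s\phi(s)\ge0$. Put $s_0=-1$, $1$ or $0$, respectively.

Let $\ell(s)$ be the row vector with $\ell_m=1$ for which the first $m-1$ entries of $\ell(s)DF(\gamma(s))$ vanish. Multiplying by $\gamma'$ shows that the last entry is $\phi'(s)$. In particular $\ell(0)\gg0$. For $x$ near $p$, define $S$, $d$ and $V$ by

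$$d=x-\gamma(S),\qquad\sum_i\ell_i(S)d_i/\lambda_i=0,\qquad V=\sum_iw_id_i^2/\lambda_i,\qquad w_i=\frac{\ell_i(0)}{\gamma_i'(0)}.$$

The implicit function theorem applies uniformly in $\Lambda$. It gives $\partial_iS=\ell_i(S)/(\lambda_i\Theta)$, where

$$\Theta=\sum_j(\ell_j\gamma_j'-\ell_j'd_j)/\lambda_j$$

lies between positive constants. The second derivatives of $S$ and $V$ are $O(1/(\lambda_i\lambda_j)+\delta_{ij}/\lambda_i)$. The equation defining $S$ shows that $\sum_iw_i\gamma_i'(S)d_i/\lambda_i=O(|S||d|)$. Since $|\Delta X^i|\le C\lambda_i/M$, Taylor's formula gives

$$\begin{aligned}M\Delta S&=\ell(S)\cdot(F+U)/\Theta+O(1/n),\\M\Delta V&=2\sum_iw_id_i(F_i+U^i)+O(|S||d|)\,\ell(S)\cdot(F+U)+O(1/n).\end{aligned}\tag{7}$$

The coefficient $O(|S||d|)$ depends only on the current state. Write $\varphi=\phi(x_m)$. As $x_m=S+d_m$,

$$\ell(S)\cdot F(x)=\phi(S)+\phi'(S)d_m+O(|d|^2)=\varphi+O(|d|^2).$$

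Let $A=DF(p)$, $r=\gamma'(0)$ and $d_i=r_i\zeta_i$. The matrix $(\ell_i(0)A_{ij}r_j)$ has zero row and column sums, so

$$2\sum_iw_id_i(Ad)_i=-\sum_{i\ne j}\ell_i(0)A_{ij}r_j(\zeta_i-\zeta_j)^2\le-c|d|^2.$$

The last inequality holds because $\Gamma$ is connected and $\min\zeta_i\le0\le\max\zeta_i$. As $W$ shrinks, $F(x)=\varphi e_m+Ad+o(|d|)$. Therefore

$$M\,\mathbf E\Delta V\le-c|d|^2+C\varphi^2+C/n.$$

For large constants $K$ and $K'$, put

$$\theta=K'/n,\qquad Z_\pm=M\big(\pm(S-s_0)-KV\big),\qquad H=e^{\theta Z_+}+e^{\theta Z_-}.$$

If $W$ is small given $K$, then by (7) the increments of $Z_\pm$ are bounded and their conditional variances are at least $c$. Let $\tau=\tanh(\theta M(S-s_0))$. Using $e^t\ge1+t+t^2/4$ for $|t|\le1$, we obtain

$$\frac{\mathbf E\Delta H}H\ge\theta\Big(\frac{\tau\varphi}\Theta-CK\varphi^2+(cK-C)|d|^2-\frac{CK}n\Big)+c\theta^2.\tag{8}$$

We claim that $\tau\varphi/\Theta-CK\varphi^2\ge-C'|d|^2$ on a small $W$, with $C'$ independent of $K$. There are three cases.

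- If $s_0=\pm1$, then $\tau\varphi\ge c|\varphi|$.
- If $s_0=0$ and $|x_m|\le2|d|$, then $\varphi=O(|d|^2)$.
- If $s_0=0$ and $|x_m|>2|d|$, then $S$ has the sign of $x_m$ and $|S|\ge|x_m|/2$. Thus $\tau\varphi\ge c|x_m||\varphi|$, whereas $|\varphi|\le Cx_m^2$.

The claim follows in each case. Choose $K$, then $W$, then $K'$. Inequality (8) gives $\mathbf E\Delta H\ge H/n^2$ on $W$. Up to and including the exit step, $H$ lies between $e^{-CM/n}$ and $e^{CM/n}$. Optional stopping finishes the proof. □

PROOF OF THEOREM 1.3. Fix $\eta>0$. To each $p$ with $\chi(p)=0$, attach the starting neighborhood and the gates of Proposition 3.3. When Lemma 4.1 applies, $J_p=\{p\}$; we then decrease $\eta$ for that point so that its $2\eta$-ball lies in $W$.

If $\chi(p)<0$, put $J_p=\{p\}$ and use the gates $p\pm\rho r$, where $r$ is a positive eigenvector and $\rho$ is small. The neighborhood is the box between them, which cannot be left without a crossing.

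Finitely many of these neighborhoods cover a neighborhood of $\mathscr E_0$. Let $T=\lceil\exp\sqrt{M\log n}\,\rceil$. By (2),

$$M\log n/n=o(\log T),\qquad\log T=o(n).$$

With probability tending to one, a stationary chain has the following properties.

1. It visits the neighborhood of one of the chosen points $p$ before step $T$. This follows by repeated use of Proposition 3.2 and Lemma 2.2.
2. It crosses none of the chosen gates before step $2T$, by Lemma 2.3.
3. For $2T$ steps after its first such visit, it stays within $\delta$ of a $\delta$-solution, by Lemma 2.1. Here $\delta>0$ is any fixed number.

By Proposition 3.3, the chain then stays within $2\eta$ of $J_p$ from that visit until step $2T$. Since $X_T$ has law $\pi$ and $\eta$ is arbitrary, the first assertion follows.

Now let $F$ be $C^3$. If $p\notin\overline{\mathscr E_{\rm stab}}$, such a stay has probability at most $n^2e^{CM/n}/T\to0$, by Lemma 4.1. For all other $p$ we have $J_p\subset\overline{\mathscr E_{\rm stab}}$. □

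## 5. Proof of Theorem 1.4.

*The construction.* Write $x\in\mathbf R^d$ as $z+\sigma\mathbf 1$ with $\sum_iz_i=0$. Regard $G$ as a field in the variable $z$, translated so that $0\in A$. Choose a bounded open neighborhood $D$ of $A$, and a compact neighborhood $D'$ of $\overline D$ inside the basin of $A$. Modify $G$ outside a large ball containing the forward orbit of $D'$, so that $G(z)=-z$ for large $z$.

Since $A$ is an attractor, there is $r>0$ such that all solutions of $|\dot z-G(z)|\le r$ with $|z(0)|\le r$ stay in a compact subset of $D$.

Fix $q\in(1,2]$ with $q<\beta-1$, taking $q=2$ if $\beta>3$. Let $\rho$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $b$ be smooth, odd and nondecreasing, equal to $0$ on $[-3,3]$ and to $10$ on $[5,\infty)$. The slow variable is $x$, with $M=n^\beta$. The fast variables are $y_1,y_2,w$. Set

$$\begin{aligned}F^x&=-x+\rho(\sigma)(G(z)+z)+\big[K(\tanh\sigma+y_1+y_2)+|y_1|^q-|y_2|^q+Lw\big]\mathbf 1,\\F^{y_j}&=-y_j+\tanh\sigma,\\F^w&=-w+b(w)+\tanh\sigma.\end{aligned}$$

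The noise coordinates are independent uniform variables on $[-1,1]$, multiplied by the following amplitudes.

- For each $x_i$, the amplitude is $1$.
- For $(y_1,y_2)$, the amplitudes are $(1,a)$ if $\sigma>0$, and $(a,1)$ otherwise.
- For $w$, the amplitude is $1$ on $\mathscr Z=\{|\sigma|<1,\ z\in D,\ |w|\le2\}$, and $24$ elsewhere.

The box is $|x_i|\le R$, $|y_j|\le a+2$, $|w|\le36$. The constants $a,K,L,R$ are chosen large, in this order.

For large $K$, all off-diagonal derivatives of $F^x$ are positive. The fast components are strictly increasing in every $x_i$. For large $R$, the field points inward, and each coordinate update is a convex combination of two points of the corresponding interval. Thus Hypotheses 1.1 and 1.2 hold. Assertion (i) holds with $\iota(z)=(z,0,0,0)$, and $F$ is $C^\infty$ when $q=2$.

For fixed $n$ the transition densities are bounded. Cesàro averages of the laws therefore have weak limit points in $L^1$, and these are invariant.

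*Step 1: a trap.* Put

$$h=n^{-q/2},\qquad u_j=\sqrt n\,y_j,\qquad g(u)=(1+u^2)^{q/2}/q.$$

Direct differentiation gives

$$|u|^q-1\le ug'(u)\le|u|^q,\qquad(q-1)(1+u^2)^{q/2-1}\le g''(u)\le1.$$

In particular, $h\sqrt n\,|g'(u_j)|\le|y_j|^{q-1}\le C$. Define

$$Z=M\sigma+n\big[K(y_1+y_2)+Lw\big]+nh\big[2g(u_1)-\tfrac12g(u_2)\big].$$

Then $|\Delta Z|\le C$ and $|Z-M\sigma|\le Cn$.

Suppose $0<\sigma\le1/2$ and $|w|\le2$. In $\mathbf E\Delta Z$ the terms linear in $y_1,y_2,w$ cancel. Since $|\Delta u_j|\le Cn^{-1/2}$, Taylor's formula gives

$$\mathbf E\Delta Z\le C\sigma+h(I_1-I_2),$$

where

$$I_1=3-|u_1|^q+2y_1^2,\qquad I_2=\tfrac12|u_2|^q+\frac{(q-1)a^2}{24}(1+u_2^2)^{q/2-1}.$$

For large $n$ we have $I_1\le3$, because $|u_1|^q=n^{q/2}|y_1|^q$ and $y_1$ is bounded. Choose $a$, depending only on $q$, so that $I_2\ge5$ for every $u_2$. Then, for some $c_0>0$,

$$\mathbf E\Delta Z\le-h\qquad\text{if }0<\sigma\le c_0h,\ |w|\le2.$$

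The substitution $(\sigma,y_1,y_2,w)\mapsto-(\sigma,y_2,y_1,w)$ gives the corresponding estimate for $\sigma<0$.

Start the chain in

$$\mathscr T=\{|\sigma|\le c_0h/2,\ |z|\le r,\ |w|\le2\}.$$

A step taken from $\mathscr Z$ keeps $|w|\le2$. Since $Mh/n\to\infty$, Lemma 2.4 shows that an excursion of $|\sigma|$ above $c_0h/2$ reaches $c_0h$, before the chain leaves $\mathscr Z$, with probability at most $e^{-cMh^2}$.

While $|\sigma|<1$, the mean field of $z$ is $G$. Apply the proof of Lemma 2.1 to $z$ alone. It shows that $z$ leaves $D$ during this period, within $T$ steps, with probability at most $CTe^{-cM}$. Altogether,

$$\mathbf P(\text{leaving }\mathscr Z\text{ within }T\text{ steps})\le CT\exp(-cn^{\beta-q}),\qquad\beta-q>1.\tag{9}$$

*Step 2: entering the trap.* Let $\mathscr Z'=\{|\sigma|\le2,\ z\in D',\ |w|\le2\}$. We show that from outside $\mathscr Z'$, the chain reaches $\mathscr T$ within $CM$ steps with probability at least $e^{-C_1n}$.

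Outside $\mathscr Z$, the variable $w$ moves by at least $1/n$ toward any target in $[-10,10]$ with probability at least $1/4$. We can therefore *steer* it to the target in $O(n)$ steps, with probability at least $e^{-Cn}$. Meanwhile $x$ moves by $O(n/M)=o(h)$. Between steerings we use Lemma 2.1 over bounded time intervals, with a small $\delta$.

First steer $w$ away from $0$ until $|w|\ge10$. The chain stays outside $\mathscr Z$ meanwhile. Say $w\ge10$; the other case is the same with signs reversed. Now wait. With high probability $w$ stays above $8$. For large $L$, the variable $\sigma$ then becomes and remains larger than $3$. The mean field of $z$ is now $-z$, so $|z|\le r/3$ after a bounded time.

Steer $w$ to $-10$ and wait again. Now $w$ stays below $-8$, and $\sigma$ decreases at speed at least $L$ as long as $\sigma\ge-1$. We have $|z|\le r/2$ until $\sigma$ reaches $2$. Between then and the first step with $\sigma\le0$, the variable $z$ moves by $O(1/L+\delta)$, which is less than $r/3$.

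At that step, steer $w$ up to $[-2,2]$. The chain arrives in $\mathscr T$.

*Step 3: the limit measures.* Take $T=\lceil e^{2C_1n}\rceil$. By Step 2, the expected number of steps spent outside $\mathscr Z'$ before reaching $\mathscr T$ is at most $CMe^{C_1n}=o(T)$. Together with (9), this gives $\pi(\mathscr Z')\to1$. Hence every limit measure $\mu$ is supported by $\mathscr Z'$.

For smooth $f$, stationarity gives $\int\mathbf E\Delta f\,d\pi=0$. Multiply by $n$, or by $M$ if $f$ depends only on $x$, and pass to the limit. We obtain, respectively,

$$\int\nabla_{y,w}f\cdot F^{y,w}\,d\mu=0,\qquad\int\nabla f\cdot F^x\,d\mu=0.$$

In the first identity take $f=\sum_j(y_j-\tanh\sigma)^2+(w-\tanh\sigma)^2$. This gives $y_1=y_2=w=\tanh\sigma$ almost everywhere. In the second take $f=\sigma^2$, to get

$$\int\sigma\big((3K+L)\tanh\sigma-\sigma\big)\,d\mu=0.$$

As $|\sigma|\le2$, it follows that $\sigma=0$ almost everywhere.

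Finally, $\int\nabla f\cdot G\,d\mu=0$ for all smooth $f(z)$, so the law of $z$ is invariant under the flow of $G$. It is supported in the basin of $A$, and hence by $A$. □

## 6. Application: coordination games with unequal groups.

We recall the model of Benaïm and Hirsch (1999), Section 5, leaving the group sizes $N_i$ free. Each player uses action $0$ or $1$, and $x_i$ is the frequency of action $1$ in group $i$. The payoff advantage of action $1$ in that group is a multi-affine function $u_i(x)$ of the other frequencies.

The game is an *irreducible coordination game* if $\partial_ju_i\ge0$ on $[0,1]^m$ and the pairs with $\partial_ju_i\not\equiv0$ form a strongly connected graph. At each step, one uniformly chosen member of each group revises. Independently, the revising member of group $i$ chooses action $1$ with probability

$$B_i(x)=\Psi_i(u_i(x)),$$

where $\Psi_i$ is a distribution function with $\Psi_i'>0$.

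This is (1), with $\varepsilon_i=1/N_i$ and $F(x)=B(x)-x$. A nonzero nonnegative multi-affine function is positive in the open cube, so Hypothesis 1.1 holds. The noise has independent coordinates with variances at least $B_i(1-B_i)$, so Hypothesis 1.2 holds. The chain has a unique invariant law $\pi$.

THEOREM 6.1. (i) *Consider an irreducible coordination game with $C^3$ responses $\Psi_i$. Let $n\to\infty$ and $M$ be the smallest and largest group sizes. If $M\log n=o(n^2)$, then the distance to $\mathscr E_{\rm stab}$ tends to zero in $\pi$-probability.*

(ii) *Consider the irreducible coordination game*

$$u_1=x_2,\qquad u_2=x_1(\tfrac12+x_3),\qquad u_3=x_1,$$

*with group sizes $n,n,M(n)$, where $M/n^2\to\infty$ and $\log M=o(n)$. There are $C^\infty$ responses, depending on the sequence $M(\cdot)$ but not on $n$, for which $p=(\frac12,\frac{17}{32},\frac12)$ is an isolated unstable equilibrium and $\pi\to\delta_p$. If also $M\ge n^\beta$ for some $\beta>2$, the responses can be taken real analytic.*

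PROOF. Part (i) follows from Theorem 1.3. We prove (ii).

*The responses.* Put

$$f(t)=\sqrt{4t+33/8}-2,\qquad g(t)=t+\frac1{32},\qquad\sigma(t)=\frac14+\frac t2-\frac{(2t-1)^2}{16t}.$$

Both $f$ and $g$ exceed $0.03$ on $[0,\infty)$. The equations $x_1=f(x_2)$ and $x_2=g(u_2)$ imply $x_3=\sigma(x_1)$, and they hold at $p$.

Let $\rho_n=n/\sqrt M$, which tends to $0$. Choose a smooth $\psi$ that vanishes to order at least four at $1/2$, is positive elsewhere, and is so flat that

$$\sup\{\psi(t):|t-\tfrac12|\le3\rho_n\}=o(1/n).$$

Put $c_0=10^{-4}/2$, and fix $0<b<0.005$ with $4b\log(32/b)<c_0/4$. Choose smooth responses as follows.

- On $[0,\infty)$, $\Psi_1\le f$ and $\Psi_2\le g$, with equality on $[b/2,3/4]$.
- On $[0,3b/8]$, both $\Psi_1$ and $\Psi_2$ take values in $(b/16,b/8)$.
- Near $1/2$, $\Psi_3=\sigma+\psi$. Moreover $\Psi_3>\sigma$ on $(0,1/2)$, and $\Psi_3(t)<1/4+t/2$ on $[0,1]\setminus\{1/2\}$.

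Then $F(p)=0$, and $\ell=(5/2,2,1)$ satisfies $\ell DF(p)=0$. We may therefore use $\gamma$ and $\phi$ from (6), and $\ell(s)$ from the proof of Lemma 4.1. Put $a=(0.01,0.01,0)$. Only the following properties will be needed.

(a) The point $p$ is the only equilibrium in $[a,p]$. Near $1/2$, the function $\phi$ is positive except at $1/2$, and $\phi=o(1/n)$ uniformly on $[\frac12,\frac12+\rho_n]$.

(b) On the square $x_3=1/2$, the function $\ell\cdot F$ has a unique maximum, at $p$, and this maximum is nondegenerate.

(c) Everywhere $B_1,B_2>b/16$. If $x_1,x_2\ge b$, then $B_1,B_2>0.03$. If $x_1,x_2\le b/4$, then $B_1,B_2<b/8$ and $B_3<1/3$.

For (a), an equilibrium in $[a,p]$ satisfies $\Psi_3(x_1)=\sigma(x_1)$, which forces $x_1=1/2$. Also $\phi=\psi\circ\gamma_1$ and $\gamma_1'(1/2)=2$. For (b), on that square,

$$\ell\cdot F\le\tfrac52\big[f(x_2)-\tfrac12-\tfrac45(x_2-\tfrac{17}{32})\big]+\big[\Psi_3(x_1)-\tfrac14-\tfrac12x_1\big],$$

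with equality near $p$. Each bracket has a unique nondegenerate maximum, equal to $0$. Property (c) is immediate.

By (a), the equilibrium $p$ is isolated. The solution starting at $\gamma(s)$, with $s$ slightly above $1/2$, increases to another equilibrium. So $p$ is unstable, and remains so after any positive diagonal rescaling of $F$.

If $M\ge n^\beta$, take $\psi=(t-\frac12)^{2k}$ with $k\ge2$ and $k(\beta-2)>1$. Properties (a)–(c) survive perturbations of the $\Psi_i$ that are $C^{2k}$-small on $[0,3/2]$ and preserve the $2k$-jets at $u_i(p)$. Analytic perturbations of this kind exist. Write $\Psi_i=(1+e^{-\Theta_i})^{-1}$, and approximate $\log\Theta_i'$ by a polynomial with the required jet, even degree and positive leading coefficient. Then exponentiate and integrate.

*A barrier above $p$.* Put $d=x-\gamma(x_3)$. For fixed $s$, the function $\ell(s)\cdot F(x_1,x_2,s)$ has a critical point at $\gamma(s)$, with value $\phi(s)$. By (b) and continuity,

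$$\ell(x_3)\cdot F(x)\le\phi(x_3)-c|d|^2$$

for $x_3$ near $1/2$ and for all $(x_1,x_2)\in[0,1]^2$. For a small constant $\kappa>0$, define

$$Z=Mx_3+n\,\ell(x_3)\cdot d-\kappa n(d_1^2+d_2^2).$$

Then $|\Delta Z|\le C$ and $|Z-Mx_3|\le Cn$. We have $F_1,F_2=O(|d|)$, and the fast increments have variance at least $c/n^2$. Hence, for $\frac12\le x_3\le\frac12+\rho_n$,

$$\mathbf E\Delta Z\le\phi(x_3)-(c-C\kappa)|d|^2-\frac{c\kappa}n+\frac{Cn}M\le-\frac{c'}n.$$

The last step uses (a) and $M/n^2\to\infty$. Apply Lemma 2.4 to each excursion of $x_3$ above $1/2$. Since $M\rho_n/n=\sqrt M$, every initial state with $x_3\le1/2$ satisfies

$$\mathbf P\big(X^3_k>\tfrac12+\rho_n\text{ for some }k\le T\big)\le Te^{-c\sqrt M}.\tag{10}$$

*The upper bound on $x_3$.* With $R$ as in (3),

$$X_k^i=(1-\varepsilon_i)^kX_0^i+\sum_{j<k}\varepsilon_i(1-\varepsilon_i)^{k-1-j}B_i(X_j)+R^i_k,\tag{11}$$

and the Azuma–Hoeffding inequality gives $\mathbf P(|R^i_k|\ge\delta)\le2e^{-\delta^2n/2}$.

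From any state, with probability at least $(n!/n^n)^2c^{2n}\ge e^{-Cn}$, every member of the two small groups revises to action $0$ in the next $n$ steps. Restart (11) at that moment. Since $\log M=o(n)$, we have $|R|\le b/8$ for the next $3M$ steps, with probability tending to one. By (c) and induction, $x_1,x_2\le b/4$ throughout these steps. At the end,

$$x_3\le e^{-3}+\tfrac13+\tfrac b8<\tfrac12.$$

Thus $\{x_3\le1/2\}$ is reached within $T=\lceil e^{C'n}\rceil$ steps, with probability tending to one. Since $\sqrt M/n\to\infty$, estimate (10) and stationarity give

$$\pi(x_3>\tfrac12+\rho_n)\to0.\tag{12}$$

*The lower bound.* For $\lceil2bn\rceil$ steps, require the revising member of each small group to choose action $1$, and to have played $0$ before if that group's frequency is below $2b$. This has probability at least $(b/32)^{2\lceil2bn\rceil}$, and it yields $x_1,x_2\ge2b$.

If $|R|\le b$ during the next $2n$ steps, then (c) and (11) keep $x_1,x_2\ge b$. At the end, both exceed $0.03(1-e^{-2})-b>0.02$. By the choice of $b$, the whole attempt succeeds with probability at least $e^{-c_0n/4}$.

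From there, (11) keeps $x_1,x_2\ge0.01$ for $T$ steps, except with probability at most $4Te^{-c_0n}$. Taking $T=\lfloor e^{c_0n/2}\rfloor$, we conclude that $\pi(x\not\ge a)\le e^{-cn}$.

An estimate of this form for a vector $v\in[0,1]^3$ implies one for $B(v)-\delta\mathbf 1$, for each $\delta>0$. To see this, apply (11) to a stationary chain over $CM$ steps, with $e^{-C}<\delta/2$, and use a union bound.

Now $B(a)\ge a$, and by (a) the iterates $B^k(a)$ increase to $p$. Finitely many applications therefore give

$$\pi(x\ge p-\eta\mathbf 1)\to1\qquad\text{for every }\eta>0.$$

Together with (12), this shows that $x_3\to1/2$ in $\pi$-probability. Finally, stationarity gives $\int\ell\cdot F\,d\pi=0$. By (b), the only possible limit measure is $\delta_p$. □

## REFERENCES

BENAÏM, M. (2000). Convergence with probability one of stochastic approximation algorithms whose average is cooperative. *Nonlinearity* **13** 601–616.

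BENAÏM, M. and FAURE, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Ann. Appl. Probab.* **22** 2133–2164.

BENAÏM, M. and HIRSCH, M. W. (1999). Stochastic approximation algorithms with constant step size whose average is cooperative. *Ann. Appl. Probab.* **9** 216–241.

BIRKHOFF, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** 219–227.

BORKAR, V. S. (1997). Stochastic approximation with two time scales. *Systems Control Lett.* **29** 291–294.

DUPUIS, P. and ELLIS, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, New York.

HIRSCH, M. W. (1985). Systems of differential equations that are competitive or cooperative II: convergence almost everywhere. *SIAM J. Math. Anal.* **16** 423–439.

JIANG, J., SHENG, X. and WANG, Y. (2025). Stochastic stability of monotone dynamical systems. I. The irreducible cooperative systems. arXiv:2412.19977.

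KATZENBERGER, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* **19** 1587–1628.

LAMOURI, D. R., BAUDRY, D. and GAST, N. (2026). The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.

MADHUSUDANARAO, A. CH. and SINGH, R. (2026). Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246.

POLÁČIK, P. and TEREŠČÁK, I. (1993). Exponential separation and invariant bundles for maps in ordered Banach spaces with applications to parabolic equations. *J. Dynam. Differential Equations* **5** 279–303.

SMALE, S. (1976). On the differential equations of species in competition. *J. Math. Biol.* **3** 5–7.

SMITH, H. L. (1995). *Monotone Dynamical Systems.* Amer. Math. Soc., Providence, RI.

WANG, L. and SONTAG, E. D. (2008). Singularly perturbed monotone systems and an application to double phosphorylation cycles. *J. Nonlinear Sci.* **18** 527–550.
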